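# Subgraph Classes without Subgraph Enumeration: The Cost of Pattern Percolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the classes of any fixed, locally generated subgraph relation can be computed exactly, with high probability, from polylogarithmically many tables of node-weighted subgraph counts. For pattern percolation with a fixed pattern on $k\ge 9$ nodes, this takes time $n^{k-1+o(1)}$, whereas enumeration takes $n^k$. For $k$-clique communities with fixed $k\ge10$, it takes time $\tilde O(n+m\kappa^{k-3+o(1)})$ on graphs with $m$ edges and degeneracy $\kappa$. Both exponents are unconditionally optimal for listing clique communities. We then show that percolation of $k$-cliques simulates arbitrary computations on $(k-1-o(1))\log_2 n$ bits. Consequently, beating the exponent $k-1$ for a single relation test, for some $k\ge4$, is equivalent to an exponential speedup over exhaustive search for connectivity between configurations of bounded-memory machines. Beating it for coarse estimates of class sizes or class counts would give such a speedup for connectivity or for program termination, respectively.

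## I. Introduction

Relation-based graph pattern mining groups the occurrences of a pattern into classes and scores the pattern by its classes. It was introduced by Teixeira, Cotta, Ribeiro and Meira [1]. Their leading example is *pattern percolation* (PERC): two occurrences of a $k$-node pattern are related if a chain of occurrences joins them, with consecutive ones sharing $k-1$ nodes. For cliques this is the clique percolation method [2], a standard definition of overlapping communities.

Exact methods for these tasks rely on enumeration. The clique percolation algorithms of [3], [4] list the $k$-cliques and merge them with a union-find structure. This costs $n^k$ in the worst case, or $m\kappa^{k-2}$ with $m$ edges and degeneracy $\kappa$ [5]. The framework of [1] samples instead. Its estimators are consistent, but come with no bound on the time needed to reach a given accuracy. This leaves two questions. Must the subgraphs be visited in order to find their classes? And is estimation cheaper than exact computation in the worst case?

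**Contributions:** We answer the first question negatively (Theorems 1 and 2). Our randomized algorithm handles every relation generated by a test on the labeled graph that two subgraphs span. For fixed $k$ it gives the following bounds, where $\omega$ is the matrix multiplication exponent. The table omits logarithmic factors and the time to read the input.

| Relation | Range | Enumeration | This paper |
|---|---|---|---|
| PERC, any pattern | $k\ge9$ | $n^k$ | $n^{k-1+o(1)}$ |
| PERC, any pattern | $k\ge3$ | $n^k$ | $n^{k-3+\omega+o(1)}$ |
| PERC, cliques | $k\ge10$ | $m\kappa^{k-2}$ | $m\kappa^{k-3+o(1)}$ |
| Any such test on pairs sharing $k-1$ nodes | $k\ge8$ | $n^{k+1}$ | $n^{k+o(1)}$ |
| Any such test on all pairs | $k\ge3$ | $n^{2k}$ | $n^{\omega\lceil 2k/3\rceil+o(1)}$ |

The first and third bounds match the largest possible number of clique communities, determined by Gowers and Janzer [6].

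For the second question, we embed bounded-memory machines in clique percolation with no loss in the exponent (Theorem 3). This yields a dichotomy (Theorem 4). Either one relation test for $k$-cliques has exponent exactly $k-1$ for every $k\ge9$, or the halting of every deterministic $s$-bit program can be decided in time $2^{(1-\delta)s}$ times a polynomial in the program size, for some $\delta>0$. Theorem 5 gives similar barriers for estimating the statistics of [1]. These hardness results concern cliques and, except for one part of Theorem 5, all patterns whose labels determine their edges.

## II. Preliminaries

The input is a graph $G$ on $V=[n]$ whose node labels come from a fixed finite set. Let $H$ be a labeled graph on $[v]$. An *embedding* of $H$ is a tuple $x\in V^v$ of distinct nodes such that $i\mapsto x_i$ preserves labels, edges and non-edges. We write $x(I)=\{x_i:i\in I\}$. A *pattern* $P$ is a connected labeled graph on $[k]$, and an *occurrence* of $P$ is the node set of an embedding.

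Patterns and rules are fixed, and constants may depend on them. We use the word RAM, and $\tilde O$ hides powers of $\log n$. A running time with exponent $\mu+o(1)$ means that exponent $\mu+\eta$ is achieved for every $\eta>0$.

**Definition 1 (Pattern percolation).** Let $1\le\ell<k$. The relation $\mathrm{PERC}_\ell$ is the smallest equivalence relation on the occurrences of $P$ that relates any two sharing at least $\ell$ nodes. We write PERC for $\mathrm{PERC}_{k-1}$. A *face* is an $\ell$-subset of an occurrence.

General overlaps $\ell$ were studied in [7].

**Problem statement:** We want to list the classes of $P$ with their sizes and node sets, and to test whether two occurrences are related. We also want the motif class statistic of [1],
$$F(G,P)=\frac{\text{number of classes of }P}{\text{number of classes of all }k\text{-node patterns}}.$$

**Definition 2 (Local rule).** A *template* is a triple $(H,I,J)$, where $H$ is a labeled graph and $I,J$ are sets of its nodes. Each embedding $x$ of $H$ *links* $x(I)$ with $x(J)$. A *rule* of *rank* $r$ and *width* $v$ is a finite set of templates, each with $|I|=|J|=r$ and at most $v$ nodes. Its *items* are the ends of its links. Its *classes* are the connected components formed by the links.

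Consider a test on two connected induced $k$-node subgraphs $S,S'$ that depends only on the isomorphism type of $(G[S\cup S'],S,S')$. Take the accepted types as templates, together with $(P,[k],[k])$ for every pattern $P$. The resulting rule has rank $k$ and width $2k$, and its classes are those of the equivalence relation generated by the test. The width is $k+1$ if the test requires $|S\cap S'|=k-1$. The shared-hubs relation of [1] is given by a rule of width $2k$ once hubs are flagged in the labels.

Percolation has a smaller rule. Take the templates $(P,[\ell],J)$ for all $\ell$-sets $J\subseteq[k]$. The items are the faces. All faces of an occurrence are connected, and every link lies within one occurrence. Hence this rule, of rank $\ell$ and width $k$, has one class for each $\mathrm{PERC}_\ell$ class, consisting of the faces of its members.

**Matrix multiplication.** Let $\omega(a,b,c)$ be the exponent of multiplying an $n^a\times n^b$ matrix by an $n^b\times n^c$ matrix over the rationals, and let $\omega=\omega(1,1,1)$. It also bounds the time for integer entries of $O(\log n)$ bits. It is symmetric, monotone, and at least the sum of any two of its arguments. Splitting into blocks gives $\omega(a,b,c+1)\le\omega(a,b,c)+1$. Coppersmith [8] proved that $\omega(a,b,a)=2a$ whenever $b\le0.294a$. Define
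$$\mu(v,r)=\min\{\omega(a,b,c): a,b,c\in\mathbb Z_{\ge0},\ a+b+c=v,\ a+c\ge r\}.$$
This is at least $r$ and is nondecreasing in $v$. The choices $(\lfloor r/2\rfloor,v-r,\lceil r/2\rceil)$ and $(1,1,k-2)$ give
$$\mu(v,r)=r\quad\text{if } r\ge 8v/9,\qquad\qquad \mu(k,k-1)\le k-3+\omega\quad\text{if }k\ge3. \tag{1}$$
If $r\le\lceil 2v/3\rceil$, we may take $b=\lfloor v/3\rfloor$, so
$$\mu(v,r)\le\omega\big(\lfloor v/3\rfloor,\lceil (v-1)/3\rceil,\lceil v/3\rceil\big). \tag{2}$$
The right side of (2) is the standard exponent for detecting a single $v$-clique [9].

## III. Computing Classes from Counts

**Framework overview.** The algorithm has two layers. The lower layer answers *counting calls*. A call specifies a labeled graph $H$ on $[v]$, an $r$-set $I\subseteq[v]$, and node weights $w_1,\dots,w_v:V\to\{0,\dots,n\}$. It returns all nonzero values
$$W_{H,I}(T;w)=\sum_{x:\ x(I)=T}w(x),\qquad w(x)=\prod_{i=1}^v w_i(x_i),$$
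where $x$ ranges over the embeddings of $H$.

The upper layer merges items into classes. It must find links that leave the current groups, although node weights cannot express which group an item belongs to. Following the connectivity sketches of [10], we give links signs so that those inside a group cancel. We then isolate one remaining link using node weights alone.

**Theorem 1.** *Fix a rule of rank $r$ and width $v\ge2$. Its items and classes can be computed, with probability at least $1-1/n$, using $O(\log^{v+1}n)$ nonadaptive counting calls and $\tilde O(n+\text{number of items})$ further time. The total time is $n^{\mu(v,r)+o(1)}$.*

The proof needs one lemma for each layer.

### A. Counting (lower layer)

The first lemma is a weighted form of the method of [11], [9].

**Lemma 1.** *If each coordinate $x_i$ is confined to a given set of at most $D$ nodes, a counting call takes time $\tilde O(D^{\mu(v,r)+o(1)})$.*

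*Proof.* Let $(a,b,c)$ attain $\mu(v,r)$. Partition $[v]$ into sets $A,B,C$ of these sizes, with $I\subseteq A\cup C$. Let $\chi$ indicate that a partial tuple embeds the corresponding induced subgraph of $H$. Each condition in the definition of an embedding involves at most two coordinates. Hence
$$\chi(x)=\chi(x_A,x_B)\,\chi(x_B,x_C)\,\chi(x_A,x_C).$$
Form the matrices
$$M_1[x_A,x_B]=\chi(x_A,x_B)\prod_{i\in A\cup B}w_i(x_i),\qquad M_2[x_B,x_C]=\chi(x_B,x_C)\prod_{i\in C}w_i(x_i).$$
Then $\chi(x_A,x_C)\,(M_1M_2)[x_A,x_C]$ is the total weight of the embeddings that extend $(x_A,x_C)$. This partial tuple determines $x(I)$, so we add the value to the entry of $x(I)$. Apart from the product, all work is near-linear in the sizes of the three matrices. ∎

### B. Merging (upper layer)

Let $\Lambda=\lceil\log_2n\rceil+1$. A *random box* is a product $R=R_1\times\dots\times R_v$ of independent random sets. To draw $R_i$, choose $j$ uniformly from $[\Lambda]$ and keep each node independently with probability $2^{-j}$.

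**Lemma 2.** *For every nonempty $X\subseteq V^v$, we have $\Pr[|X\cap R|=1]\ge p:=(8\Lambda)^{-v}$.*

*Proof.* Let $Z$ be the set of first coordinates of $X$. With probability $1/\Lambda$, the sampling rate $\rho$ of $R_1$ satisfies $1/4<\rho|Z|\le1/2$. In that case $R_1$ contains exactly one node of $Z$ with probability
$$\rho|Z|(1-\rho)^{|Z|-1}\ge\rho|Z|(1-\rho|Z|)\ge1/8.$$
Condition on such an $R_1$, and apply induction to the remaining coordinates of the tuples of $X$ that start with this node. ∎

**Algorithm 1 (Class computation).**

1. Find the items by counting calls with unit weights. Put each item in its own *block*.
2. Repeat the following for $\lceil2(r+1)p^{-1}\ln n\rceil$ rounds.
   - For each template $(H,I,J)$, draw a random box with one factor per node of $H$.
   - Let $w^0_i$ be the indicator of $R_i$. For each node $j$ of $H$, obtain $w^j$ from $w^0$ by replacing $w^0_j(u)$ with $u\cdot w^0_j(u)$.
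   - For every block $U$ and each of these weight systems $w$, compute
   $$\Delta_U(w)=\sum_{T\in U}\big(W_{H,I}(T;w)-W_{H,J}(T;w)\big).$$
   - If $\Delta_U(w^0)=\pm1$, set $x_j=\Delta_U(w^j)/\Delta_U(w^0)$ for all $j$. If $x$ is an embedding of $H$, record the link between $x(I)$ and $x(J)$.
   - After all templates are processed, merge blocks along the recorded links.
3. Return the blocks.

*Proof of Theorem 1.* Only verified links are used, so each block stays inside a class. Call a block *open* if it is not a whole class. For any block $U$ and any template,
$$\Delta_U(w)=\sum_x\big(\mathbf 1[x(I)\in U]-\mathbf 1[x(J)\in U]\big)\,w(x).$$
Let $X$ be the set of embeddings with a nonzero coefficient in this sum. If $U$ is open, then $X$ is nonempty for some template. By Lemma 2, with probability at least $p$ the box contains exactly one $x\in X$. Then $\Delta_U(w^0)=\pm1$ and $\Delta_U(w^j)=x_j\Delta_U(w^0)$, so the algorithm records a link that leaves $U$.

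Let $\Psi$ be the number of blocks minus the number of classes. There are at least $\Psi$ open blocks. If $z$ blocks record outgoing links, the number of blocks falls by at least $z/2$. Each round therefore multiplies $\mathbb E[\Psi]$ by at most $1-p/2$. Initially $\Psi\le n^r$, so at the end $\Pr[\Psi>0]\le\mathbb E[\Psi]\le1/n$.

There are $O(\log^{v+1}n)$ rounds, each with $O(1)$ calls. The weights do not depend on the blocks, so the calls are nonadaptive. The other work in a round is near-linear in $n$ plus the number of items, which is at most $n^r$. Lemma 1 with $D=n$ gives the total time. ∎

### C. Application: motif class counting

**Theorem 2.** *In each case below, with probability at least $1-1/n$, one can list all classes with their sizes and node sets, and build a table that answers relation tests in time $\tilde O(1)$.*

*(a) For $\mathrm{PERC}_\ell$ and any $k$-node pattern, the time is $n^{\mu(k,\ell)+o(1)}$. This is $n^{\ell+o(1)}$ if $\ell\ge8k/9$. The same time suffices to compute $F$.*

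*(b) For PERC and unlabeled $k$-cliques with $k\ge4$, on graphs with $m$ edges and degeneracy $\kappa$, the time is $\tilde O(n+m\kappa^{\mu(k-1,k-2)-1+o(1)})$. This is $\tilde O(n+m\kappa^{k-3+o(1)})$ if $k\ge10$.*

*Proof.* (a) Apply Theorem 1 to the percolation rule, and use (1). A relation test looks up one face of each occurrence. The node set of a class $U$ is the union of its faces. Its size is
$$\frac1{|\mathrm{Aut}(P)|}\sum_{T\in U}W_{P,[\ell]}(T;\mathbf 1).$$
To obtain $F$, process each of the finitely many patterns, with twice as many rounds.

(b) Order the nodes so that each $u$ has a set $N^+(u)$ of at most $\kappa$ later neighbors. There are at most $m\kappa^{k-3}$ faces, so it suffices to speed up the counting calls.

Consider a call with $I=[k]\setminus\{j\}$. Partition the embeddings by the earliest node $u$ of $x(I)$ and its position $i\in I$. The other $k-2$ nodes of $x(I)$ lie in $N^+(u)$, and $x_j$ is a neighbor of $u$. Let $D=|N^+(u)|$, which we may assume is positive. Split the neighbors of $u$ into at most $2\deg(u)/D$ groups of size at most $D$.

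Confining $x_j$ to one group leaves a counting call for $K_{k-1}$ of rank $k-2$, scaled by $w_i(u)$. Each of its coordinates has at most $D$ possible values. By Lemma 1, node $u$ costs $\tilde O(\deg(u)\,\kappa^{\mu(k-1,k-2)-1+o(1)})$. Summing over $u$ proves the bound. ∎

**Optimality.** Gowers and Janzer [6, Theorem 1.2] proved that, for $1\le\ell<k$, some $n$-node graph has $n^{\ell-o(1)}$ copies of $K_k$ with each $K_\ell$ in at most one of them. Every copy is then a class of its own. So the exponent in (a) is optimal for listing when $\ell\ge8k/9$.

For $m\ge\kappa^2$, take $\lfloor m/\kappa^2\rfloor$ disjoint copies of their graph on $\kappa$ nodes, with $\ell=k-1$. The union has at most $m$ edges, degeneracy at most $\kappa$, and $m\kappa^{k-3-o(1)}$ classes. So the exponent in (b) is optimal for $k\ge10$.

## IV. Percolation as Computation

Output size says nothing about a single test or a single statistic. To study these, we show that percolation can run programs.

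**Definition 3 (Machine).** An *$s$-bit machine* $M$ is a finite set of instructions $(q,t,b,q',b')$, with states $q\ne q'$, an address $t\in[s]$, and bits $b,b'$. A *configuration* is a pair $(q,z)$ of a state and a memory $z\in\{0,1\}^s$. If $z_t=b$, the instruction gives a *step* $e$ from $e^0=(q,z)$ to $e^1=(q',z')$, where $z'$ is $z$ with bit $t$ set to $b'$. The undirected graph $\Gamma_M$ has the configurations as nodes and the steps as edges.

The condition $q\neq q'$ is harmless, since a state can be split into two alternating copies. We write $|M|$ for the number of instructions, and consider only states that appear in them.

**Theorem 3.** *Fix $1\le\ell<k$. Given an $s$-bit machine $M$, one can build a $k$-partite graph with at most $N=|M|\,2^{s/\ell+O(\sqrt s)}$ nodes in time $\tilde O(N^2)$. It has at most $2k|M|2^s$ cliques of size $k$. Each non-isolated configuration $u$ has a $k$-clique $S_u$, computable in time polynomial in $s+|M|$. The map $u\mapsto S_u$ induces a bijection between the components of $\Gamma_M$ that contain an edge and the $\mathrm{PERC}_\ell$ classes of $k$-cliques.*

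We first spread the memory over $k$ vectors so that any $\ell$ of them determine it, and so that consistency can be checked in pairs. We then define the graph, and identify its cliques and their overlaps.

### A. Encoding the memory

Let $d=\lceil\sqrt s\rceil$ and $h=\lceil s/(\ell d)\rceil$. Distribute the memory bits among the cells of an $\ell\times d$ table, at most $h$ per cell. Read each cell as a binary integer, with an empty cell equal to $0$. Let
$$\mathcal C=\{(f(1),\dots,f(k)): f\text{ is a real polynomial of degree}<\ell\}.$$
Extend each column of the table to the unique vector of $\mathcal C$ that begins with it. This gives a $k\times d$ matrix $Y(z)$, and any $\ell$ of its rows determine $z$. The $\ell$-th finite differences of its columns vanish, so its entries are integers of absolute value at most some $L=O(2^h)$.

For $i\le\ell$, an integer is *legal* at position $(i,a)$ if it is a possible value of that cell. For $i>\ell$, it is legal if its absolute value is at most $L$.

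Let $\mathcal G$ be the set of symmetric integer $k\times k$ matrices $g$ with entries bounded in absolute value by $dL^2$ and with $g\lambda=0$ for all $\lambda\in\mathcal C^\perp$. The Gram matrix $g(z)=Y(z)Y(z)^{\mathsf T}$ belongs to $\mathcal G$. The following converse is the mechanism behind [6] and [12].

**Lemma 3.** *If a $k\times d$ matrix $Y$ has legal entries and $YY^{\mathsf T}\in\mathcal G$, then $Y=Y(z)$ for some memory $z$.*

*Proof.* For $\lambda\in\mathcal C^\perp$ we have $\|Y^{\mathsf T}\lambda\|^2=\lambda^{\mathsf T}YY^{\mathsf T}\lambda=0$. So every column of $Y$ lies in $\mathcal C$. The first $\ell$ rows are legal, so they encode a memory. ∎

### B. The graph

A *rest tag* is a pair $(q,g)$ of a state and a matrix $g\in\mathcal G$.

A *move tag* is a triple $\tau=(\iota,g,c)$. Here $\iota=(q,t,b,q',b')$ is an instruction and $g\in\mathcal G$. If $a$ is the column that holds bit $t$, then $c$ is a possible value of column $a$ of $Y(z)$ when $z_t=b$. Put $c^0=c$, and let $c^1$ be the value of this column after bit $t$ is set to $b'$. The *ends* of $\tau$ are
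$$\tau^0=(q,g),\qquad \tau^1=\big(q',\ g-c^0(c^0)^{\mathsf T}+c^1(c^1)^{\mathsf T}\big).$$

Part $V_i$ consists of triples $(i,\tau,y)$. Here $\tau$ is a tag with matrix $g$, and $y\in\mathbb Z^d$ is legal for row $i$ and satisfies $\langle y,y\rangle=g_{ii}$. For a move tag we also require $i<k$ and $y_a=c_i$. For a rest tag we require $i>1$.

For $i<j$, we join $(i,\tau,y)$ to $(j,\tau',y')$ in the following two cases, where $g$ is the matrix of $\tau$.

- **(E1)** We have $\tau=\tau'$ and $\langle y,y'\rangle=g_{ij}$.
- **(E2)** The tag $\tau$ is a move tag, and for some $\sigma\in\{0,1\}$ we have $\tau'=\tau^\sigma$, $y'_a=c^\sigma_j$ and $\langle y,\bar y'\rangle=g_{ij}$. Here $\bar y'$ is $y'$ with entry $a$ reset to $c^0_j$.

A configuration $u=(q,z)$ has the rest tag $(q,g(z))$. A step $e$ that applies $\iota$ to $u$ has the move tag $(\iota,g(z),c)$, where $c$ is column $a$ of $Y(z)$. Let $\mathrm{rest}_i(u)$ and $\mathrm{move}_i(e)$ be the nodes of $V_i$ that carry these tags and row $i$ of $Y(z)$. For $\sigma\in\{0,1\}$ and $1\le j<k$, put
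$$S(e,\sigma,j)=\{\mathrm{move}_i(e):i\le j\}\cup\{\mathrm{rest}_i(e^\sigma):i>j\}.$$

**Lemma 4.** *The $k$-cliques of the graph are exactly the sets $S(e,\sigma,j)$.*

*Proof.* A step changes only column $a$ of the memory matrix, from $c^0$ to $c^1$. Hence the ends of its tag are the rest tags of $e^0$ and $e^1$, and each $S(e,\sigma,j)$ is a clique.

Conversely, a $k$-clique has one node in each part. Its first node has a move tag and its last has a rest tag. A rest node is never adjacent to a move node of larger index. So the move nodes are those with indices $1,\dots,j$, for some $1\le j<k$. By (E1) they have a common tag $\tau=(\iota,g,c)$, and the rest nodes also have a common tag. By (E2) the latter is $\tau^\sigma$, and $\sigma$ is unique because $q\ne q'$.

Let $Y^*$ have the $k$ vectors of the clique as its rows. Obtain $Y$ from $Y^*$ by setting column $a$ to $c^0$. This leaves the first $j$ rows unchanged and keeps all entries legal.

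We claim that $YY^{\mathsf T}=g$. For entries with an index at most $j$, this follows from (E1), (E2) and the norm condition on nodes. Now let $i,i'>j$, possibly equal. By (E1) and the norm condition, rows $i$ and $i'$ of $Y^*$ have inner product
$$g_{ii'}-c^0_ic^0_{i'}+c^\sigma_ic^\sigma_{i'}.$$
By (E2), their entries in column $a$ are $c^\sigma_i$ and $c^\sigma_{i'}$. Resetting that column therefore changes the inner product to $g_{ii'}$, which proves the claim.

Lemma 3 gives $Y=Y(z)$ for some $z$. Column $a$ of $Y(z)$ is $c$, so $\iota$ applies to $(q,z)$. If $e$ is the resulting step, the clique is $S(e,\sigma,j)$. ∎

**Lemma 5.** *If $S(e,\sigma,j)$ and $S(f,\sigma',j')$ share at least $\ell$ nodes, then the steps $e$ and $f$ have a common end.*

*Proof.* Suppose that all shared nodes are rest nodes. Then $e^\sigma$ and $f^{\sigma'}$ have the same state, and their matrices agree in $\ell$ rows. So $e^\sigma=f^{\sigma'}$.

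Otherwise $e$ and $f$ have the same move tag $(\iota,g,c)$. The matrices of $e^0$ and $f^0$ both have column $a$ equal to $c$. Outside that column they agree in every row given by a shared node. So they agree in $\ell$ full rows, and $e=f$. ∎

*Proof of Theorem 3.* Assign to $S(e,\sigma,j)$ the component of $\Gamma_M$ that contains $e$. By Lemmas 4 and 5, this assignment is well defined on all $k$-cliques and is constant on classes. In the sequence
$$S(e,0,1),\dots,S(e,0,k-1),\ S(e,1,k-1),\dots,S(e,1,1),$$
consecutive cliques share $k-1$ nodes. If $e^\sigma=f^{\sigma'}$, then $S(e,\sigma,1)$ and $S(f,\sigma',1)$ share at least $k-1$ nodes. Hence the cliques assigned to one component form one class. Let $S_u$ be any $S(e,\sigma,1)$ with $e^\sigma=u$.

There are at most $|M|2^s$ steps, which bounds the number of cliques. Since $d,h=O(\sqrt s)$, there are $|M|2^{O(\sqrt s)}$ tags. Since $dh\le s/\ell+d$, each part uses at most $(2L+1)^d=2^{s/\ell+O(\sqrt s)}$ vectors. Each node condition and edge condition can be checked in time polylogarithmic in $N$. ∎

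### C. Other patterns

Call a pattern *typed* if the adjacency of two distinct nodes depends only on their labels. All cliques are typed. So is every pattern whose labels are distinct, whatever its shape.

**Lemma 6.** *Let $P$ be typed and let $G_0$ have a given $k$-partition. In quadratic time one can build a labeled graph on the same nodes whose occurrences of $P$ are exactly the $k$-cliques of $G_0$.*

*Proof.* Give part $V_i$ the label of node $i$ of $P$. Flip the adjacency of every pair of nodes whose labels form a non-edge of $P$. A $k$-set now induces $P$ exactly when it has the same multiset of labels as $P$ and was a clique. Every $k$-clique meets each part once, so it has these labels. ∎

## V. The Cost of Tests and Estimates

We use two problems about machines.

- **Connectivity:** Do two given configurations lie in the same component of $\Gamma_M$?
- **Termination:** Does a given deterministic machine halt from every configuration?

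Here *deterministic* means that no instruction applies in a designated halting state, and exactly one applies to every other configuration. Exhaustive search solves both problems in time near-linear in $|M|2^s$. Call a problem *fast* if it can be solved in time $|M|^{O(1)}2^{(1-\delta)s}$ for some $\delta>0$. All algorithms in this section may use randomness with bounded error. We know of no fast algorithm for either problem.

For a deterministic machine with $s\ge2$, replace the halting state by a cycle of $s$ states that clear the bits one by one. Every configuration now has one successor, so each component contains exactly one cycle of the successor map. All halting runs end in the same cycle, with memory $0^s$. Thus halting from a given configuration is a special case of Connectivity, and Termination asks whether the modified graph is connected.

### A. A single relation test

**Theorem 4.** *The following statements are equivalent.*

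1. *For some $3\le\ell<k$, some typed $k$-node pattern and some $\varepsilon>0$, one can test whether two given occurrences are $\mathrm{PERC}_\ell$-related in time $O(n^{\ell-\varepsilon})$.*
2. *Connectivity is fast.*
3. *There is $\delta>0$ such that, for all large $k$ and every $k$-node pattern, the PERC test takes time $O(n^{(1-\delta)k})$.*

Together with Theorem 2, this gives the dichotomy of the introduction. Unless Connectivity is fast, one PERC test for a typed pattern with $k\ge9$ has the same exponent as computing all the classes.

*Proof.* (1)⇒(2). Instances with an isolated configuration are trivial. For configurations $u,u'$ that are not isolated, apply Theorem 3 and Lemma 6, and test $S_u$ against $S_{u'}$. The time is $\tilde O(N^2)+O(N^{\ell-\varepsilon})$. This is fast because $\ell\ge3$ and $N=|M|2^{s/\ell+O(\sqrt s)}$.

(2)⇒(3). Build a machine whose memory has $k$ registers of $\lceil\log_2n\rceil$ bits, with main states $q_0,\dots,q_k$. For $i\ge1$ and each bit $t$ of register $i$, add a new state $q_{i,t}$ and the instructions $(q_i,t,b,q_{i,t},0)$ for $b=0,1$. In $\Gamma_M$, these let register $i$ change freely in state $q_i$.

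Also attach to each $q_i$, $i\ge1$, a deterministic, acyclic, read-only checker with its own internal states. It ends in $q_0$ if the registers list an occurrence of $P$ in some order, and in a dead end otherwise. The checker reads each pair of registers with a decision tree, and keeps a bounded amount of information between pairs. So $|M|=O(n^2)$.

For a fixed memory $z$, the steps of a checker form a forest directed toward its roots. They therefore join $(q_i,z)$ to $(q_0,z)$ exactly when $z$ lists an occurrence. It follows that two occurrences are related exactly when some orderings $z,z'$ of them have $(q_0,z)$ and $(q_0,z')$ connected.

An algorithm for Connectivity with time $O(|M|^C2^{(1-\gamma)s})$ now gives a test with time $O(n^{2C+(1-\gamma)k})$. Take $\delta=\gamma/2$ and $k\ge4C/\gamma$.

(3)⇒(1). Take a clique with $k\ge4$ and $(1-\delta)k<k-1$. ∎

For smaller overlaps, clique detection is a further obstacle.

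**Proposition 1.** *Let $P$ be typed and $1\le\ell<k$. Detecting a $k$-clique in an $n$-node graph reduces, in time $O(n^2)$, to one $\mathrm{PERC}_\ell$ test for $P$ on $O(n)$ nodes.*

*Proof.* Taking $k$ copies of the node set, we may assume that the graph has parts $V_1,\dots,V_k$. Add two new cliques $\{a_1,\dots,a_k\}$ and $\{b_1,\dots,b_k\}$, with $a_i$ and $b_i$ in part $i$. Join $a_i$ to the old nodes of $V_j$ for $j\in[\ell]\setminus\{i\}$. Join $b_i$ to the old nodes of $V_j$ for $j\in\{2,\dots,\ell+1\}\setminus\{i\}$.

A clique containing some $a_i$ and a clique containing some $b_j$ share at most $\ell-1$ nodes. So the two new cliques are unrelated if there is no old $k$-clique.

An old $k$-clique $x$ is related to $\{x_1,\dots,x_\ell,a_{\ell+1},\dots,a_k\}$. This set can be changed into $\{a_1,\dots,a_k\}$ one node at a time. The same argument relates $x$ to $\{b_1,\dots,b_k\}$. Apply Lemma 6. ∎

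For $\ell\le\lceil2k/3\rceil$, improving on (2) for one test would therefore improve the standard bound for $k$-clique detection. This range includes PERC with $k\le5$.

### B. Estimating class statistics

**Theorem 5.** *Let $3\le\ell<k$, let $P$ be a typed $k$-node pattern, and let $\varepsilon>0$. Consider algorithms for $\mathrm{PERC}_\ell$ that run in time $O(n^{\ell-\varepsilon})$ on all graphs.*

*(a) If one estimates the size of a given occurrence's class within a factor $n^{1/3}$, then Connectivity is fast.*

*(b) If one estimates the number of classes of $P$ within some constant factor, then Termination is fast.*

*(c) Let $\ell=k-1$ and let $P$ be the clique with $k$ distinct labels. If one estimates $F(G,P)$ within additive error $1/3$, then Termination is fast.*

*Proof.* We modify the graph of Theorem 3, and use Lemma 6 in (a) and (b). Each resulting graph has $O(N)$ nodes, so the running times follow as in Theorem 4. We may assume that $N$ is a large integer with $N^\ell\ge|M|2^s$.

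(a) Let $u,u'$ be non-isolated configurations, and write $S_{u'}=\{p_1,\dots,p_k\}$ with $p_i\in V_i$. Add to each part $V_i$ a set $W_i$ of $N$ new nodes. Join $W_i$ to every other $W_j$, and to each $p_j$ with $j>i$.

A new $k$-clique consists of one node from each of $W_1,\dots,W_j$ together with $p_{j+1},\dots,p_k$, for some $j\ge1$. Replacing its new nodes in decreasing order of index relates it to $S_{u'}$. Its old nodes lie in $S_{u'}$, so no two old classes merge.

The class of $S_u$ thus has at least $N^k$ members if $u$ and $u'$ are connected, and at most $2kN^\ell$ otherwise. The ratio is at least $N/(2k)$. This exceeds $n^{2/3}$, since $n\le(k+1)N$.

(b) Give the machine $\beta$ extra bits that its instructions never touch. Then add the clearing cycle, for all bits. If the machine terminates from every configuration, there is one component. Otherwise some cycle avoids the clearing states, and the extra bits give $2^\beta$ copies of it. The number $K$ of classes is therefore either $1$ or at least $2^\beta$. A large constant $\beta$ separates the two cases.

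(c) Take the graph of (b), with label $i$ on $V_i$. The other patterns also contribute to $F$, so we add nodes that merge their classes. For each ordered pair $i\ne j$, add $\lceil\log^2N\rceil$ nodes of label $i$, called *$(i,j)$-helpers*. An $(i,j)$-helper has no edge to an old node of label $j$. Every other pair that contains a helper becomes an edge independently with probability $1/2$.

With probability $1-o(1)$, the following extension property holds. Let $Z$ be a set of at most $2k$ nodes, and let $Z'\subseteq Z$ contain no old node of label $j$. Then, for every $i\ne j$, some $(i,j)$-helper outside $Z$ has neighborhood $Z'$ in $Z$. Indeed, there are $O(N^{2k})$ such requirements, and each fails with probability at most $(1-4^{-k})^{\log^2N-2k}$.

No helper is adjacent to old nodes of all the other labels. So no new occurrence of $P$ shares $k-1$ nodes with an old one, and the $K$ old classes are unchanged.

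Let $S$ be an occurrence of any pattern that contains an old node but is not an old $k$-clique. Some old node of $S$, of label $i$, has no old neighbor in $S$ of some label $j\ne i$. Otherwise every old node of $S$ would have $k-1$ old neighbors in $S$, and $S$ would be an old clique. By the extension property, we can replace this node with an $(i,j)$-helper and keep the pattern. Repeating this relates $S$ to an occurrence made of helpers.

Now take two embeddings of the same pattern into the helpers. Replace the nodes of the second, one at a time, until it is disjoint from the first. Then, for $i=1,\dots,k$, choose one helper that can replace the $i$-th node in both embeddings at once. Each choice involves at most $2k$ nodes. The two embeddings end up equal, so the occurrences are related.

The extension property also shows that every pattern over the $k$ labels occurs among the helpers. Let $\pi_k$ be the number of these patterns. Then $P$ has $K+1$ classes and every other such pattern has one, so
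$$F(G,P)=\frac{K+1}{K+\pi_k}.$$
Labeled cliques alone give $\pi_k\ge\binom{2k-1}{k}\ge35$. Thus $F\le1/18$ if $K=1$. For a large constant $\beta$, we have $F\ge9/10$ if $K\ge2^\beta$. Additive error $1/3$ separates these cases. ∎

## VI. Related Work

Exact clique percolation algorithms start from the maximal cliques [2], [14] or from a list of all $k$-cliques [3], [4]. We know of no earlier worst-case bound that improves on $n^k$ by a polynomial factor for general $k$. The subgraph relations, the extension of percolation to labeled patterns, and the statistic $F$ come from [1].

The tools of Section III have known sources. Finding outgoing edges by cancellation is due to Ahn, Guha and McGregor [10] and to Kapron, King and Mountjoy [15], and was extended to hypergraphs in [16]. Those methods build their sketches by processing every edge, which is the cost we avoid. Sampling each coordinate at its own rate appears in [17], and reading a unique witness from a weighted matrix product appears in [18]. Eisenbrand and Grandoni [9] used rectangular products to save a factor of $n$ for dominating sets. The recently announced bound $\omega\le9/4$ [19] gives time $n^{9/4+o(1)}$ for $k=3$ in Theorem 2(a). None of our proofs depends on it.

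PERC on cliques is token jumping on independent sets of the complement graph. That problem is XL-complete [20], which does not determine its exponent. Bousquet, Durain, Pierron and Thomassé [13] pointed out the relevance of [6] to token jumping, and asked whether three tokens can be handled in quadratic time. For reachability, Theorem 2 and Proposition 1 place this case between triangle detection and matrix multiplication.

Enforcing a linear relation through pairwise inner products is an idea of Abboud, Lewi and Williams [12] and of Gowers and Janzer [6], in the tradition of Behrend's construction. Section IV lets the Gram matrix change along a computation and accounts for every clique that results. Space-bounded computation has served as a fine-grained barrier for automata intersection [21]. We assume nothing about satisfiability or about the hyperclique hypothesis, which was recently refuted [22].

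## VII. Conclusions

For a fixed local rule, computing the classes costs only polylogarithmically more than weighted counting. This determines the worst-case exponent of listing $k$-clique communities for $k\ge9$, and in terms of edges and degeneracy for $k\ge10$. For typed patterns with $k\ge9$, sampling cannot improve the PERC exponent for tests, class sizes or class counts, unless Connectivity or Termination is fast.

The bounds are asymptotic and use fast matrix multiplication, and we make no claim of a practical speedup. We have not determined the exact exponent for $3\le k\le8$, although Theorem 2 shows that listing has exponent $k-1$ if $\omega=2$. The cost of a test for patterns that are not typed also remains open.
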